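# Three-stage stochastic lot-sizing with lost sales is polynomially solvable but has no compact linear extended formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic uncapacitated lot-sizing has integral extended formulations of polynomial size when demand is met on time or backlogged. This paper shows that no such formulation exists when demand may be lost, although dynamic programming still optimizes every linear objective in polynomial time for a fixed number of stages. On three-stage trees with $n$ nodes, exact linear and second-order cone formulations can require size $2^{\Omega(\sqrt n)}$. Moreover, consider any positive deterministic demands over at least four periods, on a tree that branches widely enough in its first two periods. The smallest exact linear formulation then has size between $N/44$ and $O(nN^2)$, where $N$ is the number of distinct subset sums of the demands.

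*Keywords:* Stochastic programming; Lot-sizing; Lost sales; Extension complexity

## 1. Introduction

Polynomial algorithms for lot-sizing have usually been followed by compact extended formulations. This happened for the uncapacitated problem [3,6], for the problem with sales [14], and for constant capacities with backlogging [19]. There is also a general method that turns a discrete dynamic program into an integral linear program [15]. Such formulations are valuable because they do not depend on the costs, so they can be embedded in larger models.

The scenario-tree model has developed in the same way. Valid inequalities are given in [11,5] and a reformulation in [1]. Guan and Miller [12] found a polynomial dynamic program. Zhao and Guan [21] then obtained integral extended formulations of polynomial size, with and without backlogging. Their construction rests on a short list of inventory levels that suffices for all costs. We ask whether the remaining standard treatment of shortages, lost sales, admits a compact formulation, and whether a short list of levels is necessary for one.

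Let $\mathcal T=(\mathcal V,\mathcal E)$ be a scenario tree with $n$ nodes and $T$ periods. Node $i$ has parent $i^-$, children $\mathcal C(i)$, descendants $\mathcal V(i)$ (including $i$), and demand $d_i\ge0$. The root is node 1, and it has a dummy parent 0 with inventory $s_0=0$. Let $d_{1i}$ be the total demand on the path from 1 to $i$, and let $M=\max_i d_{1i}$. The tree has at most $q$ *stages* if each root-to-leaf path contains at most $q-1$ nodes with more than one child. Thus a stage may span many periods. Stochastic uncapacitated lot-sizing with lost sales (SULS-LS) is the problem

$$\min\ \sum_{i\in\mathcal V}(\alpha_ix_i+\beta_iy_i+h_is_i+g_i\ell_i)$$

$$\text{s.t. }\ s_{i^-}+x_i+\ell_i=d_i+s_i,\tag{1}$$

$$x_i\le My_i,\quad s_i\le M-d_{1i},\tag{2}$$

$$x_i\ge0,\quad s_i\ge0,\quad 0\le \ell_i\le d_i,\quad y_i\in\{0,1\},\qquad\forall i\in\mathcal V.\tag{3}$$

Here $x_i$, $y_i$, $s_i$ and $\ell_i$ are production, setup, inventory and lost sales, and the node probabilities are absorbed into the costs. As in the deterministic models [2,14], demand may be refused while stock is kept for later periods.

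The quantity $s_i+d_{1i}$ is the sum of $x+\ell$ along the path to $i$, so it never decreases along a scenario. Hence the inventory bounds at the leaves imply the other inventory bounds, and also $x_i\le M$. For deterministic demands they say that the final inventory is zero. We denote by $P$ the convex hull of (1)–(3), which is a polytope. We denote by $\operatorname{xc}(P)$ the least number of inequalities in a linear extended formulation of $P$.

This paper proves the following.

- For fixed $q$, every linear objective can be optimized over $P$ in polynomial time (Theorem 1).
- Already for $q=3$ and deterministic demands, exact linear and second-order cone formulations can require size $2^{\Omega(\sqrt n)}$. For each fixed $\delta\in(0,1)$, exact semidefinite formulations with blocks of order at most $n^{1-\delta}$ can require size $2^{n^{\Omega(1)}}$ (Corollary 1).
- Let $T\ge4$, and let the root have at least $32T^2\log_2T$ children, each with at least three children. For *every* positive deterministic demand sequence, $N/44\le\operatorname{xc}(P)\le O(nN^2)$, where $N$ is its number of distinct subset sums. In this setting a compact linear formulation exists if and only if the extreme points use polynomially many inventory levels (Corollary 2).

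The lower bounds hold even if exactness is required only for nonnegative costs with $\alpha=0$.

We know of no published lot-sizing model that is polynomially solvable and provably lacks a compact formulation. Subset sums appear as state spaces for capacitated lot-sizing [16], where they give upper bounds on running times. Outside lot-sizing, the principal example of an easy problem with no compact formulation is matching [18]. That bound was recently extended to semidefinite formulations [17], and [22] gives other recent bounds for block-diagonal formulations. For matching, the zero pattern of the slack matrix gives no linear lower bound beyond $O(n^4)$ [8]. In our case the zero pattern suffices, and the proof is elementary.

The proof uses the factorization principle of [20,10] and a variant of the unique disjointness pattern used in [9]. The induction follows the scheme of Kaibel and Weltge [13], which Fawzi and Parrilo [7] extended to semidefinite blocks of fixed order. The new ingredients are a weaker zero pattern, which a single inventory level can generate, and a rank count showing that this pattern still forces exponential size.

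## 2. Dynamic programming and an extended formulation for SULS-LS

We first describe the extreme points of $P$. We then derive a dynamic program whose states depend on the costs, and an extended formulation whose states do not.

**Optimality conditions and dynamic programming for SULS-LS:** Fix a feasible solution. A node $k\in\mathcal V\cup\{0\}$ is an *anchor* if $s_k=0$, or if $k$ is a leaf with $s_k=M-d_{1k}$. A node $j\in\mathcal V$ is *rigid* if $x_j=0$ and $\ell_j\in\{0,d_j\}$. Let $\mathcal P(i,k)$ be the set of nodes on the tree path between $i$ and $k$, without its topmost node. The next lemma adapts the production path property of [12].

**Lemma 1.** *At an extreme point of $P$, the following hold for every $i\in\mathcal V$.*

(a) *If $x_i>0$, then $\ell_i\in\{0,d_i\}$.*

(b) *There is an anchor $k$ such that all nodes of $\mathcal P(i,k)$ are rigid and $k$ is the only anchor on the path between $i$ and $k$.*

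**Proof.** If (a) fails, a small amount can be moved between $x_i$ and $\ell_i$ in either direction, contradicting extremality.

For (b), keep only the edges $\{j^-,j\}$ with $j$ rigid, and let $Q$ be the component containing $i$. Suppose that $Q$ has no anchor. Change $s_j$ by the same small amount at every $j\in Q$. This disturbs (1) only at nodes $j$ for which exactly one of $j^-$ and $j$ lies in $Q$. Such a node is not rigid, so either $x_j>0$ and $y_j=1$, or $0<\ell_j<d_j$. Its balance can therefore be restored. Both signs of the change give feasible solutions, a contradiction. Hence $Q$ contains an anchor, and we take one nearest to $i$. □

Let $o$ be the topmost node of the path in (b). Summing (1) along its two downward parts gives

$$s_i=s_k+\sum_{j\in\mathcal P(o,k)}(d_j-\ell_j)-\sum_{j\in\mathcal P(o,i)}(d_j-\ell_j),\tag{4}$$

where each term $d_j-\ell_j$ is $0$ or $d_j$. By (a), a node with entering inventory $\sigma$ and leaving inventory $\tau$ operates in one of four modes:

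| Mode $\mu$ | $y_i$ | $x_i$ | $\ell_i$ | Allowed range of $\tau-\sigma$ |
|---|---|---|---|---|
| 0 | 0 | 0 | $d_i+\tau-\sigma$ | $[-d_i,0]$ |
| 1 | 1 | 0 | $d_i+\tau-\sigma$ | $[-d_i,0]$ |
| 2 | 1 | $d_i+\tau-\sigma$ | 0 | $[-d_i,\infty)$ |
| 3 | 1 | $\tau-\sigma$ | $d_i$ | $[0,\infty)$ |

Conversely, any inventories $s_i\in[0,M-d_{1i}]$, together with an allowed mode at each node, give a feasible solution.

**Theorem 1.** *On a tree with at most $q$ stages, any linear objective can be minimized over $P$ with $O(n^3(T+1)^{4q})$ arithmetic operations.*

**Proof.** Order the nodes by increasing $\gamma_j=g_j+\sum_{i\in\mathcal V(j)}h_i$, breaking ties by index, and call this order $\prec$. For the analysis only, add $\delta j$ to each $g_j$. For small $\delta>0$, the perturbed values $\gamma_j$ increase strictly along $\prec$, and an extreme point optimal for the perturbed costs is optimal for the original costs. Fix such a point, a node $i$, and the anchor $k$ of Lemma 1(b).

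Delete the edges from each branching node to its children. This splits the tree into paths, called *segments*. The set $\mathcal P(i,k)$ meets at most $2q$ segments.

Suppose that $j\prec j'$ are nodes of $\mathcal P(i,k)$ in the same segment, both with positive demand, such that $\ell_j=0$ and $\ell_{j'}=d_{j'}$. Increase $\ell_j$ and decrease $\ell_{j'}$ by the same small amount. The inventory changes only at the nodes from the upper of $j,j'$ down to the parent of the lower. These nodes lie on the path, differ from $k$, and are not leaves. Their inventories are thus positive, and the change is feasible. Its cost per unit is $\gamma_j-\gamma_{j'}<0$, a contradiction.

Therefore, among the nodes of $\mathcal P(i,k)$ with positive demand in one segment, those that lose their demand form an initial part of the order $\prec$. This leaves at most $T+1$ choices per segment. There are at most $2n+1$ choices of $(k,s_k)$. So (4) yields an explicit list $\Lambda_i$ that contains $s_i$, with

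$$|\Lambda_i|\le(2n+1)(T+1)^{2q}.$$

Discard its values outside $[0,M-d_{1i}]$, and put $\Lambda_0=\{0\}$.

Let $C_i(\sigma,\tau)$ be the least cost at node $i$ over the allowed modes, or $+\infty$ if no mode is allowed. The optimal value is $F(1,0)$, where

$$F(i,\sigma)=\min_{\tau\in\Lambda_i}\Big\{C_i(\sigma,\tau)+\sum_{j\in\mathcal C(i)}F(j,\tau)\Big\},\qquad\sigma\in\Lambda_{i^-}.$$

This recursion takes $O(n\max_i|\Lambda_i|^2)$ operations, and generating the lists also fits within the stated bound. □

**Extended formulation of SULS-LS:** The lists above depend on the costs through $\prec$. To obtain a formulation, we use instead the set $\Lambda$ of all values taken by inventory variables at extreme points of $P$. Redefine $\Lambda_i=\Lambda\cap[0,M-d_{1i}]$, keeping $\Lambda_0=\{0\}$.

Let $\lambda^-_{i\mu}$ and $\lambda^+_{i\mu}$ be the ends of the range of mode $\mu$ at node $i$. Introduce nonnegative variables $w_{i\mu\sigma}$ for $\sigma\in\Lambda_{i^-}$ and $u_{i\mu\tau}$ for $\tau\in\Lambda_i$. In a randomized production plan, they are the probabilities that node $i$ uses mode $\mu$ and is entered with inventory $\sigma$, or left with inventory $\tau$, respectively. The constraints are

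$$\sum_\mu w_{1\mu0}=1,\qquad\sum_\mu w_{i\mu\sigma}=\sum_\mu u_{i^-\mu\sigma}\quad(i\ne1,\ \sigma\in\Lambda_{i^-}),\tag{5}$$

and, for every $i$ and $\mu$,

$$\sum_\sigma w_{i\mu\sigma}=\sum_\tau u_{i\mu\tau},\tag{6}$$

$$\sum_{\sigma\ge z}w_{i\mu\sigma}\le\sum_{\tau\ge z+\lambda^-_{i\mu}}u_{i\mu\tau}\qquad(z\in\Lambda_{i^-}),\tag{7}$$

$$\sum_{\tau\ge z}u_{i\mu\tau}\le\sum_{\sigma\ge z-\lambda^+_{i\mu}}w_{i\mu\sigma}\qquad(z\in\Lambda_i).\tag{8}$$

The original variables are recovered from (1) and

$$s_i=\sum_{\mu,\tau}\tau u_{i\mu\tau},\qquad y_i=\sum_{\mu\ge1}\sum_\tau u_{i\mu\tau},$$

$$\ell_i=\sum_{\mu\le1}\Big(\sum_\tau(d_i+\tau)u_{i\mu\tau}-\sum_\sigma\sigma w_{i\mu\sigma}\Big)+d_i\sum_\tau u_{i3\tau}.\tag{9}$$

**Theorem 2.** *On every scenario tree, (5)–(9) give an extended formulation of $P$. Hence $\operatorname{xc}(P)=O(n|\Lambda|)$.*

**Proof.** Each extreme point of $P$ is the image of a binary solution $(w,u)$, by Lemma 1(a).

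Conversely, let $(w,u)$ be feasible, and fix $i$ and $\mu$ for which the mass in (6) is positive. After normalization, $w$ and $u$ define distributions of $\sigma$ and $\tau$. By (7), $\tau$ stochastically dominates $\sigma+\lambda^-_{i\mu}$. By (8), it is dominated by $\sigma+\lambda^+_{i\mu}$ when this end is finite. Pairing equal quantiles therefore gives a joint distribution in which $\tau-\sigma$ always lies in the range of mode $\mu$.

Mixing over the modes gives a distribution of $(\sigma,\mu,\tau)$ at each node. By (5), its $\sigma$-marginal equals the $\tau$-marginal at the parent. Starting at the root, sample $(\mu,\tau)$ at each node conditionally on the inventory left by its parent. The result is always a feasible solution, and its expectation is given by (9). So the image of $(w,u)$ lies in $P$. □

By (4), $|\Lambda|\le M+1$ for integer demands. For deterministic demands every anchor has zero inventory, so each level is a difference of two subset sums. In that case $|\Lambda|\le N^2$.

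## 3. Lower bound for extended formulations of SULS-LS

In this section, a *formulation* is a set

$$R=\{\pi(\xi):Z_\nu(\xi)\succeq0\text{ for all }\nu\}\supseteq P.$$

Here $\xi$ ranges over a finite-dimensional affine space, $\pi$ is affine, and the finitely many *blocks* $Z_\nu$ are symmetric matrices that depend affinely on $\xi$. The *size* is the sum of the orders of the blocks. Blocks of order one give linear formulations, whose size is the number of inequalities. Blocks of order two express second-order cone formulations, with size within a constant factor of the total dimension of the cones [4].

We call $R$ *exact* if it has the same optimal value as $P$ for every nonnegative cost vector with $\alpha=0$. In particular, every formulation with $R=P$ is exact.

Throughout the section, $T\ge4$ and every node of period $t$ has the same demand $\bar d_t>0$. Write $\bar d(S)=\sum_{t\in S}\bar d_t$ and $D=\bar d_3+\dots+\bar d_T$. Let $m$ and $L$ be positive integers such that:

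- **(A1)** the numbers $\bar d_3,\dots,\bar d_{T-1}$ have at least $2^m$ distinct subset sums;
- **(A2)** the root has at least $mL+1$ children, each with at least three children.

We first construct costs with which one child of the root tests whether the root inventory lies in a given interval. We then combine $m$ such tests. Finally, we bound what a single block can contribute to the resulting slack matrix.

**Testing an interval:** Choose $2^m$ distinct sums from (A1). Label them in increasing order by the strings $\theta\in\{0,1\}^m$, taken lexicographically, and write them as $\sigma_\theta=\bar d(S_\theta)$ with $S_\theta\subseteq\{3,\dots,T-1\}$. Let $\varepsilon$ be half the smallest gap between them. For a binary string $\omega$ of length at most $m$, put

$$S^-_\omega=S_{\omega0\cdots0},\qquad S^+_\omega=S_{\omega1\cdots1},\qquad W_\omega=[\bar d(S^-_\omega),\ \bar d(S^+_\omega)].$$

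Thus $W_\omega$ is the smallest interval containing all $\sigma_\theta$ whose label begins with $\omega$.

Label $mL$ children of the root by the pairs in $[m]\times[L]$, where $[L]=\{1,\dots,L\}$. Below each labeled child $j$, choose three disjoint paths $A_j$, $B^-_j$ and $B^+_j$ running through periods $3,\dots,T$. Let $j'$ be the first node of $A_j$. Let $\ell^\pm_j(S)$ be the total lost sales on $B^\pm_j$ in the periods of $S$. Choose also a node $i^*$ of period $T-1$ below an unlabeled child of the root.

Let $\Pi$ be the sum of $s_{i^*}$ and the following variables, over all labeled $j$:

- the lost sales at $j$ and on $A_j$;
- the setups on $A_j\cup B^-_j\cup B^+_j$, except $y_{j'}$.

Finally, define

$$G_{j,\omega}=\ell^-_j(S^-_\omega)+\ell^+_j(S^+_\omega)+s_j+\big(D-\bar d(S^+_\omega)\big)y_{j'}+\varepsilon y_j.\tag{10}$$

Both $\Pi$ and $G_{j,\omega}$ have nonnegative coefficients, and neither involves $x$.

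**Lemma 2.** *Consider a feasible solution with $\Pi=0$, and put $\sigma=s_1-\bar d_2$. For every labeled $j$ and every $\omega$,*

$$G_{j,\omega}\ge D+\min\{\varepsilon,\operatorname{dist}(\sigma,W_\omega)\}.$$

**Proof.** Since $s_{i^*}=0$ and $s_i+d_{1i}$ never decreases along a scenario, we have $\sigma\le D-\bar d_T<D$. Since $\ell_j=0$, we have $s_j=\sigma+x_j$.

Suppose that $y_{j'}=0$. Then $A_j$ has neither production nor lost sales, so $s_j=D$. Hence $x_j>0$ and $y_j=1$, which gives $G_{j,\omega}\ge D+\varepsilon$.

Suppose that $y_{j'}=1$. Nothing is produced on $B^\pm_j$, so $\ell^\pm_j(S)\ge(\bar d(S)-s_j)^+$. Writing $W_\omega=[z^-,z^+]$, we obtain

$$G_{j,\omega}\ge(z^--s_j)^++(z^+-s_j)^++s_j-z^++D+\varepsilon y_j=D+\operatorname{dist}(s_j,W_\omega)+\varepsilon y_j.$$

The claim follows because either $y_j=1$ or $s_j=\sigma$. □

**Combining the tests:** Cost vectors will be indexed by pairs $(\theta,a)$, with $\theta\in\{0,1\}^m$ and $a\in[L]^m$. Production plans will be indexed by pairs $(\eta,b)$, with $\eta\in\{0,1\}^m$ and $b=(b_1,\dots,b_m)$, where each $b_p\subseteq[L]$.

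We say that $a$ *avoids* $b$ if $a_p\notin b_p$ for all $p$. We say that $(\theta,a)$ and $(\eta,b)$ are *matched* if $\theta\ne\eta$ and the only position $p$ with $a_p\in b_p$ is the first position at which $\theta$ and $\eta$ differ.

**Lemma 3.** *There are nonnegative cost vectors $c^{\theta,a}$ with $\alpha=0$, all with optimal value $c^*=m(D+\varepsilon)-\varepsilon$, and feasible solutions $v^{\eta,b}$, such that*

$$c^{\theta,a}\cdot v^{\eta,b}-c^*=\begin{cases}\varepsilon&\text{if $a$ avoids $b$,}\\0&\text{if $(\theta,a)$ and $(\eta,b)$ are matched.}\end{cases}\tag{11}$$

**Proof.** Given $\theta$, let $\omega(p)=\theta_1\cdots\theta_{p-1}(1-\theta_p)$. Let $c^{\theta,a}$ be the coefficient vector of

$$\sum_{p=1}^mG_{(p,a_p),\,\omega(p)}+\Gamma\,\Pi,\tag{12}$$

where $\Gamma>0$ is chosen below.

None of the strings $\omega(p)$ is a prefix of another. Hence the intervals $W_{\omega(p)}$ are at mutual distance at least $2\varepsilon$, and any $\sigma$ is at distance less than $\varepsilon$ from at most one of them. By Lemma 2, (12) is at least $c^*$ at every feasible solution with $\Pi=0$. Since $P$ has finitely many extreme points, a large enough $\Gamma$ makes (12) at least $c^*$ at those with $\Pi>0$ as well. So $c^{\theta,a}\cdot v\ge c^*$ on $P$.

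Next we define $v^{\eta,b}$. The root sets up, produces $\bar d_1+\bar d_2+\sigma_\eta$, and meets its demand. Each labeled child $j=(p,f)$ meets its own demand and follows one of two rules.

- If $f\notin b_p$, node $j$ sets up and produces $D-\sigma_\eta$. Its three paths meet all demands without setups. Then $G_{j,\omega}=D+\varepsilon$ for *every* $\omega$.
- If $f\in b_p$, node $j$ does not set up, so $s_j=\sigma_\eta$. The only setup on its three paths is at $j'$, which produces $D-\sigma_\eta$, and $A_j$ meets all demands. Put $\omega=\eta_1\cdots\eta_p$, so that $\bar d(S^-_\omega)\le\sigma_\eta\le\bar d(S^+_\omega)$. Path $B^-_j$ sells $\sigma_\eta$ units, including the full demand of every period in $S^-_\omega$. Path $B^+_j$ sells $\sigma_\eta$ units, all in periods of $S^+_\omega$. For this $\omega$, substitution in (10) gives $G_{j,\omega}=D$.

Every other node makes no setup and sells as much as its inventory and demand allow. The inventory never exceeds the demand still to come, so the plan is feasible. Since $\sigma_\eta\le D-\bar d_T$, we have $s_{i^*}=0$, and thus $\Pi=0$.

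If $a$ avoids $b$, all $m$ terms of the sum in (12) equal $D+\varepsilon$. If the pairs are matched at position $p$, then $\omega(p)=\eta_1\cdots\eta_p$. In that case term $p$ equals $D$ and the others equal $D+\varepsilon$. This proves (11). Every $(\theta,a)$ is matched with some $(\eta,b)$, so the value $c^*$ is attained. □

**The contribution of one block:** For subspaces $U,V$ of a Euclidean space, let $\rho(U,V)$ be the rank of the inner product restricted to $U\times V$. It equals the rank of the matrix of inner products between any spanning set of $U$ and any spanning set of $V$. It is monotone in both arguments, and it vanishes exactly when $U\perp V$. Moreover,

$$U^0\perp V^1\quad\Longrightarrow\quad\rho(U^0,V^0)+\rho(U^1,V^1)\le\rho(U^0+U^1,\,V^0+V^1),\tag{13}$$

because the matrix for the right-hand side is then block triangular.

Call a family of subspaces $U_{\theta,a}$, $V_{\eta,b}$ *admissible* if $U_{\theta,a}\perp V_{\eta,b}$ for all matched pairs. Its *weight* is

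$$\sum_{\theta\in\{0,1\}^m}\ \sum_{(a,b):\,a\text{ avoids }b}\rho(U_{\theta,a},V_{\theta,b}).$$

Note that the same string $\theta$ appears in both arguments. For a positive integer $r$, put

$$H=\lceil(r+1)\log_2(L+1)\rceil,\qquad\kappa=1+\frac{2H+1}{L}.\tag{14}$$

**Lemma 4.** *For every $m\ge0$ and $r'\le r$, an admissible family in $\mathbb R^{r'}$ has weight at most $r'(\kappa L2^{L-1})^m$.*

**Proof.** We use induction on $m$. For $m=0$ the weight is a single rank, which is at most $r'$.

Let $m\ge1$. Primed indices will have length $m-1$, and we write $f\in[L]$ and $J\subseteq[L]$ for the last entries of $a$ and $b$. A *rectangle* is a pair $(I,\mathcal J)$, where $I\subseteq[L]$ and $\mathcal J$ is a collection of subsets of $[L]\setminus I$. Each rectangle defines a *merged family* of length $m-1$:

$$U'_{\theta',a'}=\sum_{f\in I}\big(U_{\theta'0,\,a'f}+U_{\theta'1,\,a'f}\big),\qquad V'_{\eta',b'}=\sum_{J\in\mathcal J}\big(V_{\eta'0,\,b'J}+V_{\eta'1,\,b'J}\big).$$

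This family is admissible. Indeed, a matched pair stays matched when arbitrary last bits and entries $f\notin J$ are appended. We use three types of rectangles, with the following multipliers:

| Type | Rectangle | Number | Multiplier |
|---|---|---|---|
| 1 | $(\{f\},\{J\})$ with $f\notin J$ | $L2^{L-1}$ | $1$ |
| 2 | $([L]\setminus J,\{J\})$ | $2^L$ | $H$ |
| 3 | $(\{f\},\{J:f\notin J\})$ | $L$ | $2^{L-1}/L$ |

The multipliers add up to $\kappa L2^{L-1}$. It therefore suffices to bound the weight of the given family by the weights of the merged families, summed with these multipliers. We prove this term by term.

Fix $\theta'$, and fix $a'$ avoiding $b'$. For $i\in\{0,1\}$, abbreviate $U^i_f=U_{\theta'i,\,a'f}$ and $V^i_J=V_{\theta'i,\,b'J}$. The part of the weight to be bounded is

$$\sum_{(f,J):\,f\notin J}\big(\rho(U^0_f,V^0_J)+\rho(U^1_f,V^1_J)\big).\tag{15}$$

By the *term* of a rectangle we mean $\rho(U'_{\theta',a'},V'_{\theta',b'})$ for its merged family. The term of the type 1 rectangle $(\{f\},\{J\})$ is

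$$\phi(f,J)=\rho(U^0_f+U^1_f,\,V^0_J+V^1_J).$$

If $f\in J$, then $(\theta'0,a'f)$ and $(\theta'1,b'J)$ are matched at position $m$. Hence $E_J=\sum_{f\in J}U^0_f$ is orthogonal to $V^1_J$. Call $(f,J)$ *exceptional* if $U^0_f\not\subseteq E_J$. This implies $f\notin J$. For a pair that is not exceptional, (13) bounds the summand of (15) by $\phi(f,J)$. For an exceptional pair, monotonicity bounds it by $2\phi(f,J)$. Thus (15) is at most

$$\sum_{(f,J):\,f\notin J}\phi(f,J)+\sum_{(f,J)\text{ exceptional}}\phi(f,J).\tag{16}$$

The first sum consists of the type 1 terms. For the second, call $J$ *heavy* if it belongs to more than $H$ exceptional pairs. By monotonicity, the exceptional pairs of a set $J$ that is not heavy contribute at most $H$ times its type 2 term.

It remains to count the heavy sets. Each $E_J$ is a sum of at most $r$ of the subspaces $U^0_f$, so there are at most $(L+1)^r$ distinct subspaces $E_J$. The subspace $E_J$ determines the set of indices $f$ for which $(f,J)$ is exceptional, and $J$ is disjoint from that set. The number of heavy sets is consequently at most

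$$(L+1)^r\,2^{L-H-1}\le 2^{L-1}/L.$$

For each $f$, the exceptional pairs $(f,J)$ with $J$ heavy therefore contribute at most $2^{L-1}/L$ times the type 3 term of $f$.

This accounts for all of (16). Summing over $\theta',a',b'$ and applying the induction hypothesis to each merged family completes the proof. □

**Proposition 1.** *Under (A1) and (A2), every exact formulation with blocks of order at most $r$ has size at least $(2/\kappa)^m$, where $\kappa$ is given by (14).*

**Proof.** We first recall the factorization argument of [20,10]. Let $\xi^0$ lie in the relative interior of the set $X$ of feasible $\xi$. For each $\xi\in X$, the point $\xi^0$ is a proper convex combination of $\xi$ and a point of $X$. So the range of $Z_\nu(\xi)$ is contained in that of $Z_\nu(\xi^0)$, and this containment extends to the affine hull of $X$. Restrict $\xi$ to that affine hull, and restrict each block to the range of $Z_\nu(\xi^0)$. This preserves $R$, does not increase the orders, and makes $\xi^0$ strictly feasible.

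By exactness and semidefinite duality, for each $(\theta,a)$ there are matrices $Y^{\theta,a}_\nu\succeq0$ such that

$$c^{\theta,a}\cdot\pi(\xi)-c^*=\sum_\nu\langle Y^{\theta,a}_\nu,Z_\nu(\xi)\rangle\qquad\forall\xi\in X.\tag{17}$$

Choose $\xi^{\eta,b}\in X$ with $\pi(\xi^{\eta,b})=v^{\eta,b}$. For each block $\nu$, let $U_{\theta,a}$ be the range of $Y^{\theta,a}_\nu$, and let $V_{\eta,b}$ be the range of $Z_\nu(\xi^{\eta,b})$.

The inner product of two positive semidefinite matrices is nonnegative, and it is zero exactly when their ranges are orthogonal. By (11) and (17), each block therefore gives an admissible family. For the same reason, whenever $a$ avoids $b$, some block has $\rho(U_{\theta,a},V_{\theta,b})\ge1$. There are $2^m(L2^{L-1})^m$ such triples $(\theta,a,b)$. If $r_\nu$ denotes the order of block $\nu$, Lemma 4 gives

$$2^m(L2^{L-1})^m\le\sum_\nu r_\nu\,(\kappa L2^{L-1})^m.$$

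Hence $\sum_\nu r_\nu\ge(2/\kappa)^m$. □

We can now state the main result.

**Theorem 3.** *Let $T\ge4$, and let the demands be deterministic and positive, with $N$ distinct subset sums. Let $r$ be a positive integer. Suppose that the root has at least $32rT^2\log_2(rT)$ children, each with at least three children. Then every exact formulation of SULS-LS with blocks of order at most $r$ has size at least $N/44$.*

**Proof.** Adding one number at most doubles the number of subset sums. So $\bar d_3,\dots,\bar d_{T-1}$ have $N'\ge\max\{2,N/8\}$ distinct subset sums. Take $m=\lfloor\log_2N'\rfloor$. Then (A1) holds, $1\le m\le T-3$, and $2^m>N/16$.

Take $L=\lceil32rT\log_2(rT)\rceil$. Since $mL+1\le32rT^2\log_2(rT)$, condition (A2) holds. From $L+1\le64(rT)^2$ and $rT\ge4$ we get $\log_2(L+1)\le5\log_2(rT)$. Hence

$$2H+1\le20r\log_2(rT)+3\le L/T.$$

Thus $\kappa^m\le(1+1/T)^T\le e$. By Proposition 1, the size is at least $N/(16e)>N/44$. □

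**Remark 1.** A formulation derived from optimality conditions may omit dominated plans, and so need not contain $P$. This does not avoid the bound for linear formulations. If a polyhedron has the same optimal value as $P$ for all nonnegative costs, then its sum with the nonnegative orthant contains $P$, by separation. That sum is exact and needs only $4n$ more inequalities.

## 4. Special cases

**Three-stage trees:** Let $\mathcal T_{K,T}$ be the $T$-period tree in which the root has $K$ children, each of these has three children, and there is no further branching. It has three stages and $n=1+K(3T-5)$ nodes, so Theorem 1 solves SULS-LS on it in polynomial time.

Suppose that the demands are deterministic and that all their $2^T$ subset sums are distinct. This holds for $\bar d_t=2^{t-1}$, where each demand has at most $T$ bits. It also holds for almost every vector in $[1,2]^T$, so widely differing demands are not needed.

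**Corollary 1.** *For such demands, the following hold as $T\to\infty$.*

(a) *On $\mathcal T_{127T,T}$, every exact linear or second-order cone formulation has size $2^{\Omega(\sqrt n)}$.*

(b) *For each fixed $\delta\in(0,1)$, there is $K=T^{O(1)}$ such that, on $\mathcal T_{K,T}$, every exact formulation with blocks of order at most $n^{1-\delta}$ has size $2^{n^{\Omega(1)}}$.*

**Proof.** For (a), apply Proposition 1 with $m=T-3$, $L=127$ and $r=2$. Then $H=21$ and $2/\kappa=127/85>1.49$. The size is at least $1.49^{T-3}$, while $n\le381T^2$.

For (b), fix an integer $C\ge4/\delta$. Take $r=T^C$ and $K=\lceil32rT^2\log_2(rT)\rceil$. For large $T$ we have $n\le T^{C+4}$, and hence $n^{1-\delta}\le r$. Theorem 3 gives size at least $2^T/44$, where $T\ge n^{1/(C+4)}$. □

**Linear formulations for arbitrary deterministic demands:** Theorems 2 and 3 together determine when a compact linear formulation exists on a wide tree.

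**Corollary 2.** *Let $T\ge4$, and let the demands be deterministic and positive. Suppose that the root has at least $32T^2\log_2T$ children, each with at least three children. Then*

$$\frac{\sqrt{|\Lambda|}}{44}\ \le\ \frac N{44}\ \le\ \operatorname{xc}(P)\ \le\ O(n|\Lambda|)\ \le\ O(nN^2).$$

*Thus a family of such instances has linear extended formulations of size polynomial in $n$ if and only if $|\Lambda|$ is polynomial in $n$, or equivalently, if and only if $N$ is. For $\bar d_t=2^{t-1}$,*

$$M/44\le\operatorname{xc}(P)\le O(nM).$$

**Proof.** Combine Theorem 3 for $r=1$, Theorem 2, and $|\Lambda|\le N^2$. For powers of two, $N=M+1$ and $|\Lambda|\le M+1$. □

On these trees, a short list of inventory levels, on which the method of [21] relies, is therefore necessary for any compact linear formulation. For powers of two, listing every integer inventory level is optimal up to a factor $O(n)$. Yet on $\mathcal T_{K,T}$ each individual cost vector needs only polynomially many levels, by the proof of Theorem 1. The algorithm can choose its levels after it sees the costs, whereas a formulation must serve all costs at once.

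Our lower bounds do not cover two-stage trees, semidefinite blocks of unrestricted order, or approximate formulations. These cases are left open.
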